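# A COUNTING PROOF OF THE ASSIGNMENT REDUCTIONS FOR THE PRODUCTION RATE VARIATION PROBLEM (PRVP)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bautista, Companys and Corominas showed that five families of objective functions for the PRV problem can be minimized with one assignment problem (sums and integrals of convex discrepancies) or with a number of them polynomial in the number of units (maxima of quasi-convex discrepancies, under a monotonicity condition on the admissible positions). A short, self-contained proof is given under the same or weaker hypotheses, in which a count of the units already produced replaces every exchange argument.

## 1. Introduction

A just-in-time line has to make $U$ units, one per time unit. Of these, $u_i\ge 1$ belong to variant $i$, for $1\le i\le V$. The PRV problem asks for the sequence in which the variants appear as regularly as possible.

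The problem is due to Miltenburg (1989). Kubiak and Sethi (1991, 1994) turned the minimization of total convex deviation into an assignment problem, and Steiner and Yeomans (1993) minimized the greatest absolute deviation by means of matchings. Bautista, Companys and Corominas (1994), hereafter BCC, extended both results to five families of objective functions. Later work includes Brauner and Crama (2004) and Moreno and Corominas (2006) on the minimax problem, the account of Kubiak (2009) in terms of Monge matrices, and the network flow description of monotone apportionments within quota by Cembrano et al. (2024).

The difficulty is that an assignment may put the units of a variant in the wrong order, and its cost is then no longer the value of a sequence. The proofs of the reduction known to us have three stages: an identity for the cost of correctly ordered assignments, an inequality for the swap of two units, and an argument that repeated swaps put everything in order. BCC need separate swap arguments for sums, for maxima and for due dates.

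Our purpose is to prove the theorem of BCC with no swaps. However the units are numbered, the number of them produced by a given instant is the same. For total deviation, this merges the three stages into the single inequality (5) below, and the same count settles the other families.

The cost matrices and the evaluation of a maximum at endpoints are taken from BCC. The elementary ideas are also classical. Taking the increments of a convex function cheapest first is standard in convex cost flows (Ahuja, Magnanti and Orlin, 1993). Comparing arrangements through partial sums goes back at least to Hardy, Littlewood and Pólya (1934), and (7) is a case of the inequality of Lorentz (1953). What is offered here is their use, instant by instant, to shorten the whole reduction. No result of these works is assumed.

Section 2 defines the objective functions and Section 3 contains the complete proof. Section 4 gives examples and Section 5 the conclusions. Two by-products, which the proof does not need, are left to the appendices.

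## 2. The PRV problem: sequences, assignments and their values

In a sequence, let $t_{i1}<\dots<t_{iu_i}$ be the positions of variant $i$. For real $s\in[0,U]$, let $\chi_i(s)$ be the number of these positions which are at most $s$.

Suppose first that a real number $f_i(k,s)$ measures the discrepancy of having made $k$ units of variant $i$ by instant $s$. This gives three families:

$$z_S=\sum_{i}\sum_{h=1}^{U}f_i(\chi_i(h),h),\qquad z_I=\sum_i\int_0^U f_i(\chi_i(s),s)\,ds,\qquad z_m=\max_i\max_{1\le h\le U}f_i(\chi_i(h),h).$$

The letter $h$ always denotes an integer instant. For $z_I$, each $f_i(k,\cdot)$ is assumed integrable.

Suppose instead that we have real due dates $d_{i1}\le\dots\le d_{iu_i}$ and functions $g_i:\mathbb R\to\mathbb R$. This gives two more:

$$\zeta_S=\sum_{i,k}g_i(t_{ik}-d_{ik}),\qquad \zeta_m=\max_{i,k}g_i(t_{ik}-d_{ik}).$$

A function is *quasi-convex* if its value at a point lying between two others never exceeds the greater of its values at those two.

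An *assignment* $\tau$ gives the units $(i,k)$, $1\le k\le u_i$, distinct positions $\tau_{ik}\in\{1,\dots,U\}$. *Its sequence* is obtained by keeping the variant in each position and forgetting the label $k$. The assignment is *ordered* if $\tau_{ik}=t_{ik}$ for all $i,k$, so each sequence comes from exactly one ordered assignment. For a matrix $c_{ik}(t)$, the *total cost* of $\tau$ is $\sum_{i,k}c_{ik}(\tau_{ik})$ and its *bottleneck cost* is $\max_{i,k}c_{ik}(\tau_{ik})$.

## 3. The PRV problem: optimal sequences from optimal assignments

For each family we shall give a cost and a constant $K$ such that, for every assignment $\tau$,

$$\text{value of the sequence of }\tau\ \le\ K+\operatorname{cost}(\tau),\quad\text{with equality if }\tau\text{ is ordered.}\tag{1}$$

This is enough. If $\tau^*$ has least cost, its sequence has value at most $K+\operatorname{cost}(\tau^*)$. Every sequence has at least this value, because it comes from an ordered assignment.

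Fix an assignment $\tau$, let $t_{ik}$ and $\chi_i$ describe its sequence, and put $A_i(s)=\{k:\tau_{ik}\le s\}$. By definition,

$$|A_i(s)|=\chi_i(s).\tag{2}$$

We use this count in two ways. First, the $j$-th smallest element of $A_i(s)$ is at least $j$. Hence, whenever $w_1\le\dots\le w_{u_i}$,

$$\sum_{k=1}^{\chi_i(s)}w_k\ \le\sum_{k\in A_i(s)}w_k,\quad\text{with equality if }\tau\text{ is ordered.}\tag{3}$$

Second, $A_i(t_{ik})$ has $k$ elements, so it contains some $a\ge k$. Likewise $A_i(t_{ik}-1)$ has $k-1$ elements, so it omits some $b\le k$. Thus, for each unit $(i,k)$,

$$\tau_{ia}\le t_{ik}\le\tau_{ib}\quad\text{for some labels }a\ge k\ge b.\tag{4}$$

**Functions $z_S$ and $z_I$.** Assume that $f_i$ is convex in $k$, meaning that the increments

$$\Delta_{ik}(s)=f_i(k,s)-f_i(k-1,s)$$

are nondecreasing in $k$. With $w_k=\Delta_{ik}(s)$ the left side of (3) telescopes, and we obtain

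$$f_i(\chi_i(s),s)\ \le\ f_i(0,s)+\sum_{k:\ \tau_{ik}\le s}\Delta_{ik}(s),\tag{5}$$

with equality if $\tau$ is ordered. Summing (5) over $i$ and $s=1,\dots,U$ gives (1) for $z_S$ and the total cost, with

$$c_{ik}(t)=\sum_{h=t}^U\Delta_{ik}(h),\qquad K=\sum_i\sum_{h=1}^Uf_i(0,h).$$

Integrating in $s$ instead gives (1) for $z_I$, with

$$c_{ik}(t)=\int_t^U\Delta_{ik}(s)\,ds,\qquad K=\sum_i\int_0^Uf_i(0,s)\,ds.$$

Suppose the increments are strictly increasing and $\tau_{i,k+1}<\tau_{ik}$. For $\tau_{i,k+1}\le s<\tau_{ik}$, the set $A_i(s)$ contains $k+1$ but not $k$, so (5) is strict. Then $\tau$ costs more than the ordered assignment with the same sequence, and cannot be optimal.

**Functions $z_m$.** As in BCC, assume that $f_i\ge0$, that $f_i(0,0)=f_i(u_i,U)=0$, and that $f_i(k,h)$ is quasi-convex in $h=0,\dots,U$. Take $K=0$ and the bottleneck cost for

$$c_{ik}(t)=\max[f_i(k-1,t-1),\,f_i(k,t)].$$

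On each run of integer instants where $\chi_i$ is constant, the greatest discrepancy occurs at an end of the run. The ends are the instants $t_{ik}-1$ and $t_{ik}$, together with $0$ and $U$, where the discrepancy is zero. Hence $z_m=\max_{i,k}c_{ik}(t_{ik})$, which is the equality in (1).

The remaining hypothesis of BCC is the *window condition*: at each level $v$ for which all the windows $\{t:c_{ik}(t)\le v\}$ are nonempty, they are intervals of positions $[m_{ik},M_{ik}]$ whose ends are nondecreasing in $k$. (Writing $<v$, as BCC do, gives the same families of windows, since the matrix is finite.)

Let $v$ be the cost of $\tau$, so that every $\tau_{ik}$ lies in its window. By (4),

$$m_{ik}\le m_{ia}\le\tau_{ia}\le t_{ik}\le\tau_{ib}\le M_{ib}\le M_{ik}.\tag{6}$$

So every $t_{ik}$ lies in its window too, and $z_m\le v$. This proves (1).

**Functions $\zeta_S$ and $\zeta_m$.** Take $c_{ik}(t)=g_i(t-d_{ik})$ and $K=0$. The equality in (1) then holds by definition.

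If $g_i$ is convex, $g_i(y)-g_i(y+1)$ is nonincreasing in $y$, so $w_{ik}(h)=c_{ik}(h)-c_{ik}(h+1)$ is nondecreasing in $k$. By (3),

$$\sum_k[c_{ik}(t_{ik})-c_{ik}(U)]=\sum_{h=1}^{U-1}\sum_{k=1}^{\chi_i(h)}w_{ik}(h)\ \le\ \sum_{h=1}^{U-1}\sum_{k\in A_i(h)}w_{ik}(h)=\sum_k[c_{ik}(\tau_{ik})-c_{ik}(U)].\tag{7}$$

Summing over $i$ gives (1) for $\zeta_S$ and the total cost.

If $g_i$ is only quasi-convex, we use (4), which gives

$$\tau_{ia}-d_{ia}\ \le\ t_{ik}-d_{ik}\ \le\ \tau_{ib}-d_{ib}.\tag{8}$$

Hence $c_{ik}(t_{ik})\le\max[c_{ia}(\tau_{ia}),c_{ib}(\tau_{ib})]$, which gives (1) for $\zeta_m$ and the bottleneck cost.

**Number of assignment problems.** For $z_m$ and $\zeta_m$ we can use the descending procedure described by BCC. Start from any sequence, of value $v$. Look for an assignment using only entries below $v$; this is an ordinary assignment problem with costs 0 and 1. By (1), if there is none the current sequence is optimal, and if there is one its sequence has value below $v$ and we repeat. The successive values are distinct entries of the matrix, so at most $U^2$ problems are solved. For $z_m$, this procedure applies (6) only to the windows it actually meets.

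We have therefore proved the following.

**Theorem (Bautista, Companys and Corominas).** *In each row of Table 1, under the hypotheses shown, the sequence of any assignment of least cost minimizes the objective function, and the minimum equals that cost plus $K$. One assignment problem suffices for $z_S$, $z_I$ and $\zeta_S$, and at most $U^2$ suffice for $z_m$ and $\zeta_m$. For $z_S$ and $z_I$ with every $f_i$ strictly convex in $k$, all assignments of least cost are ordered.*

| Objective | Hypotheses | Matrix $c_{ik}(t)$ | Cost |
|---|---|---|---|
| $z_S$ | $f_i$ convex in $k$ | $\sum_{h=t}^U\Delta_{ik}(h)$ | total |
| $z_I$ | $f_i$ convex in $k$, integrable in $s$ | $\int_t^U\Delta_{ik}(s)\,ds$ | total |
| $z_m$ | $f_i\ge0$, quasi-convex in $h$; $f_i(0,0)=f_i(u_i,U)=0$; window condition | $\max[f_i(k-1,t-1),f_i(k,t)]$ | bottleneck |
| $\zeta_S$ | $g_i$ convex; $d_{ik}$ nondecreasing in $k$ | $g_i(t-d_{ik})$ | total |
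| $\zeta_m$ | $g_i$ quasi-convex; $d_{ik}$ nondecreasing in $k$ | $g_i(t-d_{ik})$ | bottleneck |

**Table 1**

## 4. Examples

Write $r_i=u_i/U$. We begin with the instance of Kubiak (1993), also used by BCC, in which $(u_1,u_2,u_3)=(2,3,5)$ and $f_i(k,h)=(k-r_ih)^2$. The sequence

3-2-1-3-3-2-3-1-2-3

has $z_S=2.9$. Label variants 1 and 3 in order, but put $(\tau_{21},\tau_{22},\tau_{23})=(6,9,2)$. Since $\Delta_{2k}(h)=2k-1-0.6h$, the slack in (5) is as shown in Table 2.

| Instants $h$ | $A_2(h)$ | Ordered labels | Slack per instant |
|---|---|---|---|
| 1 | none | none | 0 |
| 2 to 5 | 3 | 1 | 4 |
| 6 to 8 | 1, 3 | 1, 2 | 2 |
| 9, 10 | 1, 2, 3 | 1, 2, 3 | 0 |

**Table 2**

Thus $K+\operatorname{cost}(\tau)=2.9+22$, and there is no instant at which the wrong labels give a saving.

Convexity cannot simply be omitted. Take $(u_1,u_2)=(2,1)$, with $f_1(1,h)=1$ and all other discrepancies zero. The total cost for $z_S$ is $\tau_{12}-\tau_{11}$. Its minimizer has the sequence 1-2-1, with $z_S=2$, whereas 1-1-2 has $z_S=1$.

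Lastly, consider $z_m$ with $f_i(k,h)=F_i(k-r_ih)$, where $F_i\ge0$ is quasi-convex and $F_i(0)=0$. This includes the absolute deviation of Steiner and Yeomans (1993). Here

$$c_{ik}(t)=G_i(t-k/r_i),\qquad G_i(y)=\max[F_i(r_i-1-r_iy),\,F_i(-r_iy)].$$

Since $G_i$ is quasi-convex, $\{y:G_i(y)\le v\}$ is an interval. The window of $(i,k)$ consists of the positions in its translate by $k/r_i$, which moves to the right as $k$ grows. The window condition therefore holds automatically.

## 5. Conclusions

Under the hypotheses of Table 1, all five reductions follow from the count (2). For $z_S$ and $z_I$, inequality (5) shows at once that the matrix represents the objective and that the order restrictions can be ignored. For the two maxima, the order restrictions are removed by the pigeonhole observation (4). The proof needs no swap inequality and no reordering process, and it does without the four-point convexity proposition on which the appendices of BCC rest.

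The identities of BCC between particular quadratic objectives and their results on apportionment procedures are separate from the reduction theorem, and have not been treated here.

## Appendix 1

**Under the other hypotheses on $z_m$ in Table 1, at most $U^2$ assignment problems suffice even without the window condition**

We narrow the windows by the usual device for release dates and deadlines under precedence constraints (Lageweg, Lenstra and Rinnooy Kan, 1976).

The identity $z_m=\max_{i,k}c_{ik}(t_{ik})$ did not use the window condition. Each $c_{ik}$ is a maximum of two quasi-convex functions, so $\{t:c_{ik}(t)<v\}$ is empty or an interval $[m_{ik},M_{ik}]$. If one of these sets is empty, no sequence has $z_m<v$. Otherwise put

$$m'_{ik}=\max_{j\le k}m_{ij},\qquad M'_{ik}=\min_{j\ge k}M_{ij}.$$

If a sequence has $z_m<v$, its ordered assignment fits the narrowed windows $[m'_{ik},M'_{ik}]$, because $t_{ik}$ increases with $k$. Conversely, the new ends are nondecreasing in $k$. So if any assignment fits the narrowed windows, (6) shows that its sequence fits them too, and it has $z_m<v$.

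One assignment problem therefore either finds a sequence of value below $v$ or shows that none exists, which is all that the descending procedure of Section 3 requires.

## Appendix 2

**When all the $g_i$ equal one function $g$, the earliest due date rule minimizes $\zeta_S$ for convex $g$ and $\zeta_m$ for quasi-convex $g$**

This result of BCC extends those of Garey, Tarjan and Wilfong (1988) and Inman and Bulfin (1991). It is the case of a single variant in Section 3.

Regard all $U$ units as one variant, numbered by nondecreasing due date, with ties within an original variant broken by label. There is now only one sequence, so by (1) its ordered assignment has least cost among all assignments. That assignment is the earliest due date rule. It is also ordered for the original variants, and so it gives an optimal sequence for the original problem.
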